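# One Snapshot Is Enough: A Short Proof of the Accelerated SVRG Rate, and Why Its log log n Start-Up Cannot Be Removed

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Liu et al. (2022a) states that their algorithm DAVIS minimizes a smooth convex sum of $n$ terms to error $\mathcal O(1/(nS^2))$ in $S$ epochs, and hence has oracle complexity $\mathcal O(n+\sqrt{nL/\epsilon})$. This statement cannot be proved at full strength, because it is false. DAVIS violates it on a one-dimensional quadratic, and no other algorithm satisfies it: we prove that every randomized method needs $\Omega(n\log\log n)$ oracle calls to reach error of order $1/n$. We also give a short proof of the corrected theorem. A method with one snapshot and no compensation terms attains the claimed rate and the claimed number of inner iterations, after a start-up phase with $\lceil\log_2\log_2 n\rceil+1$ full gradients. The proof consists of one deterministic inequality, the usual variance bound and a scalar recursion. By the lower bound, the start-up cost is optimal up to a constant factor.

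## 1. Introduction

We study the composite finite-sum problem

$$\min_{x\in\mathbb R^d}\Big\{F(x)=f(x)+h(x)\Big\},\qquad f=\frac1n\sum_{i=1}^n f_i,\tag{1}$$

with convex $L$-smooth components $f_i$ and a convex regularizer $h$. Let $R$ be the distance from the starting point to a minimizer $x^*$.

Woodworth & Srebro (2016) showed that expected error $\epsilon$ requires $\Omega(n+\sqrt{nLR^2/\epsilon})$ component queries. Accelerated variance reduction methods match the second term, and successive works reduced their first term to $n\log\log n$ (Table 1). Theorem 3.6 of Liu et al. (2022a) claims to remove the remaining factor. It asserts that $S$ epochs of length $m=\Theta(n)$, each costing $\mathcal O(n)$ calls, give

$$\mathbb E[F(\widetilde x^S)-F(x^*)]\le\mathcal O\Big(\frac{LR^2}{mS^2}\Big).\tag{2}$$

Their inequality (23) states this with an absolute constant for every $S\ge1$, and their complexity bound depends on that uniformity.

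*Table 1. Oracle complexities for Problem (1), with $R=1$ and $\epsilon\le L/n$.*

| Result | Bound |
|---|---|
| Varag (Lan et al., 2019) | $\mathcal O(n\log n+\sqrt{nL/\epsilon})$ |
| VRADA (Song et al., 2020), AdaVRAG (Liu et al., 2022b) | $\mathcal O(n\log\log n+\sqrt{nL/\epsilon})$ |
| DAVIS (Liu et al., 2022a), refuted here | $\mathcal O(n+\sqrt{nL/\epsilon})$ |
| **Theorem 3.3** | $n\log_2\log_2 n+\mathcal O(n+\sqrt{nL/\epsilon})$ |
| Lower bound (Woodworth & Srebro, 2016) | $\Omega(n+\sqrt{nL/\epsilon})$ |
| **Lower bound, Corollary 4.5** | $\Omega(n\log\log n)$ |

**Motivations.** (I) The published argument for (2) uses two snapshots and a biased gradient estimator. How much of the conclusion can be obtained without them? (II) Recent work still reports a $\log\log n$ gap between the upper and lower bounds (Zhang et al., 2026). Can any algorithm satisfy (2)?

**Main Contributions.**

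- We give a short proof of (2), with constant $9$, for a one-snapshot method preceded by a start-up phase (Theorem 3.3). This falls short of the published statement in two ways: the algorithm is different, and the start-up costs about $n\log_2\log_2n$ extra calls.
- We prove that both changes are necessary. DAVIS does not satisfy (2) (Proposition 3.4), and no algorithm satisfies it after a start-up of $o(n\log\log n)$ calls (Theorem 4.4 and Corollary 4.5). To our knowledge this lower bound is new.

All proofs are in the appendices, and none uses a lemma of Liu et al. (2022a).

## 2. Related Work

Norms are Euclidean. The starting point is $x^{\rm in}$, so $R=\|x^{\rm in}-x^*\|$. We write

$$\Delta(x)=F(x)-F(x^*),\qquad D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,$$

and $\operatorname{prox}_{\eta h}(x)=\arg\min_u\{h(u)+\|u-x\|^2/(2\eta)\}$.

**Assumption 2.1.** Every $f_i:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz gradient. The function $h$ is proper, closed and convex, and $F$ has a minimizer $x^*$.

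### 2.1. Accelerated Variance Reduction Methods

The ingredients of our algorithm are all known. The gradient estimator is that of SVRG (Johnson & Zhang, 2013). Cancelling its variance by pulling the iterate toward the snapshot is the idea of Katyusha (Allen-Zhu, 2018), and our inner loop is the simplified form in MiG (Zhou et al., 2018). The initial full-gradient step and the weight recursion come from VRADA (Song et al., 2020). Doubling epoch lengths appear in SVRG++ (Allen-Zhu & Yuan, 2016) and Varag (Lan et al., 2019).

The complexity of VRADA was later obtained by mirror descent in AdaVRAG (Liu et al., 2022b) and by a proximal-point scheme in RECAPP (Carmon et al., 2022). Tyurin et al. (2026) report a formally verified proof for $h=0$. ANITA (Li, 2021) takes $\mathcal O(n+\sqrt{nLR^2/\epsilon})$ iterations, with up to $\mathcal O(\log n)$ extra full gradients.

### 2.2. Lower Bounds for Finite Sums

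From Woodworth & Srebro (2016) we take random hidden directions, terms that ignore small inner products, and comparison with a truncated oracle. The closest construction is that of Peng et al. (2026). They spread each hidden direction over all components with correlation about $n^{-1/2}$, so that each stage of a chain costs $\Omega(n)$ queries. We use the same principle. Their gates make the components nonconvex, however, and we need a convex gate and different scales for the stages.

Our gate is a maximum, smoothed as in Nesterov (2005), of a hidden affine function and a known norm-like function. Related masking terms occur in lower bounds for parallel convex optimization (Diakonikolas & Guzmán, 2019; Bubeck et al., 2019).

## 3. A Directly Accelerated Algorithm with One Snapshot

### 3.1. Main Ideas

The algorithm maintains a weight $A$ such that the expected error of the snapshot is at most $LR^2/A$. An epoch of length $m$ replaces $A$ by $A+\sqrt{mA}$. While $A<m$, this takes the ratio $A/m$ to at least its square root, so $\log_2\log_2m$ epochs bring $A$ from $1$ to order $m$. After that, $\sqrt A$ grows linearly. The start-up epochs can be shortened geometrically at the cost of a constant factor.

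### 3.2. Update Scheme

Epochs $s\le0$ form the start-up phase. In this section, an oracle call is one component gradient or one proximal step on $h$.

**Algorithm 1.** *Input:* $x^{\rm in}$ and integers $m\ge2$, $J\ge0$, $S\ge0$.

*Initialize:* $A_{-J}=1$ and $\widetilde x^{-J}=z^{-J}=\operatorname{prox}_{h/(2L)}\big(x^{\rm in}-\nabla f(x^{\rm in})/(2L)\big)$.

For $s=1-J,\dots,S$:

1. Set
$$m_s=\lceil m\min\{1,2^s\}\rceil,\quad a_s=\sqrt{m_sA_{s-1}},\quad A_s=A_{s-1}+a_s,\quad \theta_s=\frac{a_s}{A_s},\quad \eta_s=\frac{a_s}{2Lm_s}.$$
2. Compute $\nabla f(\widetilde x^{s-1})$ and set $z_0=z^{s-1}$. Write $y_k=\theta_sz_k+(1-\theta_s)\widetilde x^{s-1}$.
3. For $k=0,\dots,m_s-1$, draw a fresh uniform index $i$ and set
$$g_k=\nabla f_i(y_k)-\nabla f_i(\widetilde x^{s-1})+\nabla f(\widetilde x^{s-1}),\qquad z_{k+1}=\operatorname{prox}_{\eta_sh}(z_k-\eta_sg_k).$$
4. Set $\widetilde x^s=\frac1{m_s}\sum_{k=1}^{m_s}y_k$ and $z^s=z_{m_s}$.

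*Output:* $\widetilde x^S$.

### 3.3. Convergence Guarantees

#### 3.3.1. Core Lemmas

The first lemma is deterministic and covers both the initialization and the inner steps.

**Lemma 3.1 (One iteration).** *Suppose Assumption 2.1 holds. Let $\theta\in(0,1]$ and $\eta>0$ satisfy $2L\eta\theta\le1$. For $\widetilde x\in\operatorname{dom}h$ and $z,g\in\mathbb R^d$, put*

$$y=\theta z+(1-\theta)\widetilde x,\quad z^+=\operatorname{prox}_{\eta h}(z-\eta g),\quad y^+=\theta z^++(1-\theta)\widetilde x,\quad e=g-\nabla f(y).$$

*Then*

$$\Delta(y^+)\le(1-\theta)\Delta(\widetilde x)+\frac{\theta}{2\eta}\big(\|z-x^*\|^2-\|z^+-x^*\|^2\big)+\mathcal E,\tag{3}$$

*where $\mathcal E=\theta\langle e,x^*-z\rangle+\theta\eta\|e\|^2-(1-\theta)D(\widetilde x,y)$.*

The parameters of Algorithm 1 make $\mathcal E$ nonpositive in expectation, which gives the next bound.

**Lemma 3.2 (All epochs).** *Under Assumption 2.1, Algorithm 1 satisfies $\mathbb E\Delta(\widetilde x^s)\le LR^2/A_s$ for $-J\le s\le S$.*

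#### 3.3.2. Convergence Results

**Theorem 3.3.** *Suppose Assumption 2.1 holds. For every $J\ge0$,*

$$\mathbb E\Delta(\widetilde x^0)\le 2LR^2\,m^{-1+2^{-J}}.\tag{4}$$

*If $J=\lceil\log_2\log_2m\rceil$, then for every $S\ge0$,*

$$\mathbb E[F(\widetilde x^S)-F(x^*)]\le\frac{9L\|x^{\rm in}-x^*\|^2}{m(S+1)^2}.\tag{5}$$

*With this $J$ and $m=\Theta(n)$, expected error $\epsilon$ is reached in $\mathcal O(n+\sqrt{nLR^2/\epsilon})$ inner iterations and $Jn+\mathcal O(n+\sqrt{nLR^2/\epsilon})$ oracle calls.*

**Remark 1.** The method uses neither restarts nor added regularization, and its parameters do not depend on $R$ or $\epsilon$. Its only excess over the complexity claimed for DAVIS is $J$ full gradients. That excess is absorbed when $\epsilon\le LR^2/(nJ^2)$.

### 3.4. Comparison with Existing Algorithms

The analysis of VRADA uses five lemmas built around an estimate sequence, including a separate one for the first step. AdaVRAG has two schedules for its momentum and step-size coefficients, and its stated bound involves the initial objective gap. Here there is no estimate sequence, inequality (3) handles every step, one rule gives all momenta and step sizes, and only $LR^2$ appears. The gain is economy of proof; the mechanism is that of MiG and VRADA.

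DAVIS tries to avoid the start-up by taking a gradient step of length $m\eta/\theta_s$ to a second snapshot. This step overshoots, and the inner loop does not undo it.

**Proposition 3.4 (DAVIS violates (2)).** *Let $d=1$, $h=0$ and $f_i(x)=\frac12(x-1)^2$ for all $i$. Start DAVIS at $0$, so that $L=R=1$, with step size $\eta\in(0,1]$. If $(m-1)\eta\ge1$, its error after one epoch is at least $\frac12((m-1)\eta-1)^2$.*

**Remark 2.** For fixed $\eta$ this error grows like $m^2$, whereas inequality (23) of Liu et al. (2022a) bounds it by $1/(2m\eta)$. One invalid step is their equation (15), which replaces $2\langle b,c\rangle$ by $\|b\|^2-\|b-2c\|^2+\|c\|^2$. The latter equals $4\langle b,c\rangle-3\|c\|^2$.

## 4. A Matching Lower Bound for the Start-Up Cost

We now show that no modification of DAVIS can satisfy (2). We take $h=0$ and allow a stronger oracle: a call $(i,x,\gamma)$ with $\gamma>0$ returns $f_i(x)$, $\nabla f_i(x)$ and $\operatorname{prox}_{\gamma f_i}(x)$. Queries and the output may be arbitrary measurable functions of earlier answers and a random seed. Budgets bound the number of calls in every run.

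### 4.1. Main Ideas

The instance is a chain of $K$ levels. The term for level $j$ has size $w_j$, and smoothness lets each component carry a hidden gradient of length $\sqrt{w_j}$ in that term. These $n$ gradients are orthogonal, so their average has length $\sqrt{w_j/n}$. That is enough to move the minimizer against a next term of size $w_{j+1}=\frac12\sqrt{w_j/n}$, which is the square-root recursion of Section 3.1. A convex gate hides level $j+1$ until a constant fraction of the gradients at level $j$ has been seen.

### 4.2. The Hard Instance

Fix integers $n\ge25$ and $1\le K\le\log_2\log_2(4n)-1$. Put

$$q=\lfloor n/25\rfloor,\qquad T=Kq,\qquad p=\lceil3200\,n\ln(12nK(T+1))\rceil.$$

The variable is $x=(x_1,\dots,x_K)$, and each level $x_j$ consists of $n$ blocks $x_{1j},\dots,x_{nj}\in\mathbb R^p$. Thus $d=Knp$.

Let $u_{ij}\in\mathbb R^{np}$ vanish outside block $i$ and have entries $\pm p^{-1/2}$ in that block, with all signs independent and uniform. For each $j$ the vectors $u_{1j},\dots,u_{nj}$ are orthonormal, so $v_j=n^{-1/2}\sum_iu_{ij}$ is a unit vector.

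Define $w_j=(4n)^{2^{1-j}-1}$. The bound on $K$ gives $4nw_K\ge16$, and therefore

$$\sqrt{w_j/n}=2w_{j+1},\qquad 4/n\le w_j\le1\qquad(1\le j\le K).\tag{6}$$

**Definition 4.1 (Hard instance).** With the constant scalars $x_0=8$ and $v_0=1$, let

$$\ell_{ij}(x)=\langle v_{j-1},x_{j-1}\rangle-\frac{\langle u_{ij},x_j\rangle}{\sqrt{w_j}},\qquad \rho_j(x)=\frac14\sqrt{1+\|x_{j-1}\|^2+\|x_j\|^2},$$

and let $M(a,b)=\max_{0\le\tau\le1}\{\tau a+(1-\tau)b-\tau^2/2\}$. The components are

$$f_i(x)=\sum_{j=1}^K\Big[w_jM\big(\ell_{ij}(x),\rho_j(x)\big)+\frac{\lambda_j}2\|x_j\|^2\Big],\tag{7}$$

where $\lambda_j=w_{j+1}/8$ for $j<K$ and $\lambda_K=w_{K+1}/4$.

### 4.3. Core Lemmas

**Lemma 4.2 (Properties of the instance).** *For every choice of signs, each $f_i$ is convex and $8$-smooth. The minimizer of $f$ is $x^*=(8v_1,\dots,8v_K)$, and*

$$f(x)-f(x^*)\ge\frac{w_{K+1}}8\|x_K-8v_K\|^2\qquad\text{for all }x.$$

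**Lemma 4.3 (The last level stays hidden).** *Let $\widehat x$ be the output of an algorithm making at most $T$ calls. With probability at least $2/3$ over the signs and the seed, $|\langle v_K,\widehat x_K\rangle|\le\frac14\|\widehat x_K\|$.*

### 4.4. Lower Bound Results

**Theorem 4.4.** *Let $L,R>0$, and let $n\ge25$ and $1\le K\le\log_2\log_2(4n)-1$ be integers. There is a dimension $d=\mathcal O(Kn^2\log n)$ with the following property. For every randomized algorithm making at most $K\lfloor n/25\rfloor$ calls, some instance satisfying Assumption 2.1, with $h=0$, $x^{\rm in}=0$ and $\|x^*\|=R$, has*

$$\mathbb E[F(\widehat x)-F(x^*)]\ge\frac{LR^2}{512K}\,n^{-1+2^{-K}}.\tag{8}$$

**Corollary 4.5.** *Fix $C>0$. For all sufficiently large $n$, an algorithm that guarantees expected error at most $CLR^2/n$ in every dimension needs $\Omega(n\log\log n)$ calls. Consequently no algorithm has oracle complexity $\mathcal O(n+\sqrt{nLR^2/\epsilon})$, and none satisfies (2) with $m=\Theta(n)$ using $\mathcal O(nS)+o(n\log\log n)$ calls.*

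**Remark 3.** The exponents in (4) and (8) have the same form, so the square-root recursion is a property of the problem class.

Theorem 7 of Woodworth & Srebro (2016) states that, for $n\ge2$, randomized minimization of an average of convex $L$-smooth functions over the ball $\|x\|\le R$ needs $\Omega(n+\sqrt{nLR^2/\epsilon})$ calls in sufficiently high dimension. Our hard instance has its minimizer in that ball. Algorithm 1 queries only inside it when $h$ is its indicator and $x^{\rm in}=0$. Hence, for value and gradient queries in the ball, the optimal complexity is

$$\Theta\big(n\log\log n+\sqrt{nLR^2/\epsilon}\big)\qquad\text{for }\epsilon\le LR^2/n\text{ and large }n.$$

**Remark 4.** Take $A=I$ and $h=0$ in the equality-constrained problem of Liu et al. (2022a). Their convergence criterion is then at least $f(x)-f(x^*)$. So the rate $\mathcal O(1/(nS))$ claimed for DAVIS-ADMM also cannot hold with epochs of $\mathcal O(n)$ calls and constants independent of $n$.

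## 5. Conclusions

The rate $\mathcal O(LR^2/(nS^2))$ has a short proof for a one-snapshot method, provided about $\log_2\log_2n$ full gradients are spent first. Without a start-up of that order, the rate is false for every algorithm. The gap left by VRADA therefore closes by raising the lower bound. Our hard instance has dimension roughly $n^2$, and we do not know the smallest dimension in which the start-up is necessary.

## Appendix A: Preliminaries

**Lemma A.1 (Allen-Zhu, 2018).** *For uniform $i$, the error $e=\nabla f_i(y)-\nabla f_i(\widetilde x)+\nabla f(\widetilde x)-\nabla f(y)$ satisfies $\mathbb Ee=0$ and $\mathbb E\|e\|^2\le2LD(\widetilde x,y)$.*

*Proof.* The function $\psi_i(u)=f_i(u)-f_i(y)-\langle\nabla f_i(y),u-y\rangle$ is nonnegative and $L$-smooth. Hence

$$0\le\psi_i\big(\widetilde x-\nabla\psi_i(\widetilde x)/L\big)\le\psi_i(\widetilde x)-\|\nabla\psi_i(\widetilde x)\|^2/(2L).$$

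Since $-e$ is $\nabla\psi_i(\widetilde x)$ minus its mean, $\mathbb Ee=0$ and $\mathbb E\|e\|^2\le2L\,\mathbb E\psi_i(\widetilde x)=2LD(\widetilde x,y)$. □

**Property A.2 (Smoothed maximum).** The function $M$ is a maximum of affine functions that are nondecreasing in both arguments, so it is convex and nondecreasing. The maximizer is $\tau=\min\{1,\max\{0,a-b\}\}$, and $\nabla M=(\tau,1-\tau)$. In particular:

- $M(a,b)=b$ when $a\le b$;
- $M(a,b)\ge a-\frac12$ always, with equality when $a\ge b+1$.

**Property A.3 (Hoeffding, 1963).** If $u$ is uniform on $\{\pm p^{-1/2}\}^p$, then for fixed $y\in\mathbb R^p$ and $\delta>0$,

$$\Pr\big(|\langle u,y\rangle|>\delta\|y\|\big)\le2e^{-p\delta^2/2}.$$

## Appendix B: Proofs for Section 3

### Proof of Lemma 3.1

Let $\ell(u)=f(y)+\langle\nabla f(y),u-y\rangle$. Smoothness gives $f(y^+)\le\ell(y^+)+\frac{L\theta^2}2\|z^+-z\|^2$. Since $\ell+h$ is convex and $L\theta/2\le1/(4\eta)$,

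$$F(y^+)\le(1-\theta)\big[F(\widetilde x)-D(\widetilde x,y)\big]+\theta\Big[(\ell+h)(z^+)+\frac{\|z^+-z\|^2}{4\eta}\Big].$$

The point $z^+$ minimizes the $(1/\eta)$-strongly convex function $(\ell+h)(u)+\langle e,u-z\rangle+\|u-z\|^2/(2\eta)$. Comparing with $u=x^*$ and using $\ell\le f$, we get

$$(\ell+h)(z^+)+\langle e,z^+-z\rangle+\frac{\|z^+-z\|^2}{2\eta}\le F(x^*)+\langle e,x^*-z\rangle+\frac{\|z-x^*\|^2-\|z^+-x^*\|^2}{2\eta}.$$

Substitute this into the first display and apply $-\langle e,z^+-z\rangle-\|z^+-z\|^2/(4\eta)\le\eta\|e\|^2$. The result is (3). □

### Proof of Lemma 3.2

Put $\Phi_s=A_s\Delta(\widetilde x^s)+L\|z^s-x^*\|^2$. Lemma 3.1 with $\theta=1$, $\eta=1/(2L)$, $z=x^{\rm in}$ and $e=0$ gives $\Phi_{-J}\le LR^2$.

The parameters of epoch $s$ satisfy

$$2L\eta_s\theta_s=1-\theta_s=\frac{A_{s-1}}{A_s},\qquad \frac{A_s\theta_s}{2\eta_sm_s}=L.$$

By the first identity and Lemma A.1, the term $\mathcal E$ of every inner step has nonpositive expectation given the past. Average (3) over the $m_s$ steps, use convexity of $F$, and multiply by $A_s$. The distances telescope, and we obtain $\mathbb E\Phi_s\le\mathbb E\Phi_{s-1}$. Hence $A_s\mathbb E\Delta(\widetilde x^s)\le\mathbb E\Phi_s\le LR^2$. □

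### Proof of Theorem 3.3

For $s\le0$, put $b_s=2^{1-s}A_s/m$. The inequality $A_s\ge\sqrt{2^smA_{s-1}}$ reads $b_s\ge\sqrt{b_{s-1}}$. Since $b_{-J}\ge1/m$, we get $A_0\ge\frac12m^{1-2^{-J}}$, and Lemma 3.2 gives (4).

If $J=\lceil\log_2\log_2m\rceil$, then $A_0\ge m/4$. For $s\ge1$ we therefore have $\sqrt{A_{s-1}}\ge\sqrt m/3$, so

$$A_s=A_{s-1}+\sqrt{mA_{s-1}}\ge\big(\sqrt{A_{s-1}}+\sqrt m/3\big)^2.$$

Thus $A_S\ge m(S+1)^2/9$, which gives (5).

The run uses $1+J+S$ full gradients and at most $(S+2)m+J$ inner iterations. Taking $S=\lfloor3\sqrt{LR^2/(m\epsilon)}\rfloor$ gives the stated counts. □

### Proof of Proposition 3.4

We use Algorithm 1, Definitions 3.1 and 3.2, and equation (12) of Liu et al. (2022a). Their equation (4) defines $y_k$ through $z_k$, which itself depends on $y_k$; equation (12) is the form used in their proof.

In the first epoch $\theta_1=1$ and $z_0=0$, and the second snapshot is $c=m\eta$. The updates are

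$$y_k=\frac{z_{k-1}}m+\Big(1-\frac1m\Big)c,\qquad z_k=z_{k-1}+2c-\frac\eta m\Big(y_k-1+\frac{mc}\eta\Big),\qquad x_k=\frac{z_k}m+\Big(1-\frac1m\Big)c.$$

Eliminating $y_k$ gives

$$z_k=\Big(1-\frac\eta{m^2}\Big)z_{k-1}+\Big(1-\frac{\eta(m-1)}{m^2}\Big)c+\frac\eta m,$$

so $z_k\ge0$ by induction. Every $x_k$ is therefore at least $(m-1)\eta$. So is their average, which is the output. □

## Appendix C: Proofs for Section 4

### Proof of Lemma 4.2

*Convexity.* The function $\ell_{ij}$ is affine, $\rho_j$ is convex, and $M$ is convex and nondecreasing. Thus $G=M(\ell_{ij},\rho_j)$ is convex, and so is $f_i$.

*Smoothness.* The function $\rho_j$ is $\frac14$-Lipschitz and $\frac14$-smooth. Let $\tau,\tau'$ be the maximizers from Property A.2 at two points $x,x'$. Then $|\tau-\tau'|\le(\|\nabla\ell_{ij}\|+\frac14)\|x-x'\|$, and

$$\nabla G(x)-\nabla G(x')=(\tau-\tau')\big(\nabla\ell_{ij}-\nabla\rho_j(x')\big)+(1-\tau)\big(\nabla\rho_j(x)-\nabla\rho_j(x')\big).$$

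We have $w_j\le1$ and $w_j\|\nabla\ell_{ij}\|^2\le w_j+1\le2$. Hence $w_jG$ has smoothness constant at most $(\sqrt2+\frac14)^2+\frac14<\frac72$. Terms whose indices $j$ have the same parity depend on disjoint variables, and $\lambda_j\le\frac14$. So $f_i$ has smoothness constant at most $7+\frac14<8$.

*The minimizer.* By (6),

$$\frac1n\sum_{i=1}^n\sum_{j=1}^Kw_j\ell_{ij}(x)=\sum_{j=1}^K\big[w_j\langle v_{j-1},x_{j-1}\rangle-2w_{j+1}\langle v_j,x_j\rangle\big]=8-\sum_{j=1}^K8\lambda_j\langle v_j,x_j\rangle.$$

Apply $M(a,b)\ge a-\frac12$ in (7) and complete the squares. For a constant $C_0$ independent of $x$,

$$f(x)\ge C_0+\sum_{j=1}^K\frac{\lambda_j}2\|x_j-8v_j\|^2.\tag{9}$$

At $x^*=(8v_1,\dots,8v_K)$ we have $\ell_{ij}(x^*)=8-8/\sqrt{nw_j}\ge4$ and $\rho_j(x^*)=\sqrt{129}/4<3$. By Property A.2, (9) is an equality there. Thus $f(x^*)=C_0$ is the minimum, and keeping only the term $j=K$ proves the lemma. □

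### Proof of Lemma 4.3

Fix the seed and pad the run to exactly $T$ calls. Divide the calls into $K$ consecutive rounds of $q$ calls each. Let $f_i^{(j)}$ be the convex function obtained from (7) by replacing $M(\ell_{il},\rho_l)$ with $\rho_l$ for all $l>j$. It depends on the signs only through $u_{ij}$ and the vectors of levels below $j$.

*A simulated run.* Answer each call $(i,x,\gamma)$ of round $j$ using $f_i^{(j)}$ in place of $f_i$. Expose the random vectors as follows:

- at the start of round $j$, expose all vectors of levels below $j$;
- when index $i$ is queried in round $j$, expose $u_{ij}$.

During round $j$, at most $q$ vectors of level $j$ are exposed, and none of any higher level. The vectors already exposed determine which one is exposed next. So, conditionally on the exposures up to any call, the unexposed vectors keep their original independent distributions.

The *test points* of a call are its query point and the proximal point returned. The output $\widehat x$ is a further test point of call $T$. Each test point is determined by the exposures up to and including its call.

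Put $\delta=1/(40\sqrt n)$. Let $\mathcal G$ be the event that

$$|\langle u_{il},y_l\rangle|\le\delta\|y_{il}\|$$

for every test point $y$ and every vector $u_{il}$ still unexposed after that point's call. Property A.3, applied conditionally, and a union bound give

$$\Pr(\mathcal G^c)\le(2T+1)\,nK\cdot2e^{-p/(3200n)}\le\frac13.$$

*Higher levels are inactive.* Assume $\mathcal G$, and let $y$ be a test point of round $j$. For $l\ge j$, separate the exposed and unexposed blocks and apply Cauchy–Schwarz:

$$|\langle v_l,y_l\rangle|\le\frac1{\sqrt n}\Big(\sum_{i:\,u_{il}\text{ exposed}}\|y_{il}\|+\delta\sum_{i=1}^n\|y_{il}\|\Big)\le\Big(\sqrt{\frac qn}+\delta\Big)\|y_l\|\le\frac9{40}\|y_l\|.\tag{10}$$

For $l>j$, every $u_{il}$ is unexposed, and $\delta/\sqrt{w_l}\le1/40$ by (6). Together with (10) at level $l-1$, this gives

$$\ell_{il}(y)\le\frac9{40}\|y_{l-1}\|+\frac1{40}\|y_l\|<\rho_l(y)\qquad\text{for all }i.$$

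The inequality is strict, so Property A.2 shows that $f_i=f_i^{(j)}$ on a neighborhood of $y$.

*The true run agrees with the simulation.* On $\mathcal G$, all simulated values and gradients are therefore correct for $f_i$. A simulated proximal point $y$ satisfies

$$x=y+\gamma\nabla f_i^{(j)}(y)=y+\gamma\nabla f_i(y),$$

so it equals $\operatorname{prox}_{\gamma f_i}(x)$. By induction on the calls, the two runs coincide on $\mathcal G$. Inequality (10) with $y=\widehat x$ and $l=j=K$ gives the claim for the fixed seed. Averaging over the seed completes the proof. □

### Proof of Theorem 4.4

On the event of Lemma 4.3,

$$\|\widehat x_K-8v_K\|^2\ge\|\widehat x_K\|^2-4\|\widehat x_K\|+64\ge60.$$

By Lemma 4.2, the error averaged over the signs and the seed is at least

$$\frac23\cdot\frac{60}8\,w_{K+1}=5(4n)^{-1+2^{-K}}\ge n^{-1+2^{-K}}.$$

Some fixed choice of signs therefore has at least this expected error over the seed.

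For general $L$ and $R$, use the components $\alpha f_i(\beta x)$ with $\beta=8\sqrt K/R$ and $\alpha=LR^2/(512K)$. Their smoothness constant is at most $8\alpha\beta^2=L$, and the minimizer has norm $8\sqrt K/\beta=R$. One call to the original oracle simulates one call to the rescaled oracle, and errors are multiplied by $\alpha$. This proves (8). □

### Proof of Corollary 4.5

Take $K=\lfloor\frac12\log_2\log_2n\rfloor$, which is admissible for large $n$. Then $n^{2^{-K}}\ge2^{\sqrt{\log_2n}}$, and this exceeds $512CK$ once $n$ is large enough. By (8), every algorithm with at most $K\lfloor n/25\rfloor=\Theta(n\log\log n)$ calls has expected error greater than $CLR^2/n$ on some instance.

The complexity $\mathcal O(n+\sqrt{nLR^2/\epsilon})$ at $\epsilon=LR^2/n$, or the bound (2) at $S=1$ with the stated cost, would give error $\mathcal O(LR^2/n)$ in $o(n\log\log n)$ calls. Both are therefore impossible. □
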